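# Superlinear Convergence of an Inexact Trust-Region Method for Nonconvex Nonsmooth Optimization under a Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

In [*Optimization Letters*, 18 (2024), pp. 663–680], Baraldi and Kouri derived superlinear and quadratic rates for an inexact trust-region method that minimizes the sum of a smooth function and a convex function in Hilbert space. Their theorem needs strongly convex models, exact gradients, and model errors that are small in every direction. We remove these requirements and allow the nonsmooth term to be any lower semicontinuous function whose proximal subproblems over balls can be solved. In exchange, we change the stopping rule of the subproblem solver and assume a Łojasiewicz inequality near the iterates, which admits nonisolated solutions.

With suitably vanishing evaluation errors and tolerances, we obtain the following rates. For exponent $1/2$, the iterates converge q-superlinearly if the quadratic models satisfy a Dennis–Moré condition and the differences of consecutive model Hessians vanish. The Powell symmetric Broyden update has both properties when the Hessian is locally Hölder continuous and the initial Hessian error is compact. For exponent $\vartheta\in[1/2,p/(p+1))$, models with bounded curvature and gradient error of order $p$ give q-order $p(1-\vartheta)/\vartheta$. For this, the solver needs only an upper bound on $\vartheta$ that is below $p/(p+1)$.

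**Keywords:** Nonsmooth Optimization, Nonconvex Optimization, Trust Region, Łojasiewicz Inequality, Dennis–Moré Condition, Superlinear Convergence

**MSC Classification:** 49M15, 65K05, 90C26, 90C30, 90C53

## 1 Introduction

We study the convergence rate of the inexact trust-region method of Baraldi and Kouri [1, 2] for the problem

$$\min_{x\in X}\ F(x):=f(x)+\phi(x), \tag{1}$$

where $X$ is a real Hilbert space, $f$ is smooth and $\phi$ is lower semicontinuous. Neither function has to be convex. For convex $\phi$, the main result of [2], Theorem 3, gives q-linear, q-superlinear and q-quadratic rates. It assumes that the iterates converge, that the smooth models are uniformly strongly convex, and that their gradients are exact at the current iterate and accurate to first order in all directions. In effect, these assumptions exclude nonisolated solutions and inexact gradients. They also exclude secant updates whose Hessian approximations do not converge to the true Hessian.

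Newton-type methods for convex $\phi$ remain fast when an error bound replaces strong convexity; see [3–5] for convex problems and [6] for nonconvex $f$. For $\phi=0$, Rebjock and Boumal [7] prove that trust regions with truncated conjugate gradients attain any order below two under the Polyak–Łojasiewicz inequality. Less is known for general nonconvex $\phi$. Aravkin, Baraldi and Orban [8] analyze the global behavior of a trust-region method for that case. Qian and Pan [9] obtain the order $p/(\vartheta(p+1))$ for regularized methods of degree $p$ in finite dimensions, under a Łojasiewicz inequality with exponent $\vartheta<p/(p+1)$. This order is $4/3$ when $p=2$ and $\vartheta=1/2$.

For secant methods, the classical criterion for q-superlinear convergence is the Dennis–Moré condition [10]. Lee and Wright [5] show that it is insufficient for proximal Newton-like methods at degenerate solutions, even for convex quadratics. Wang, Fadili and Ochs [11] avoid the condition by using a cubically regularized SR1 method with known Lipschitz constants. In finite dimensions, with nonconvex $\phi$ and exponent $1/2$, they bound the residual after $n$ local steps by a multiple of $(c/n)^{n/4}$, with explicit constants. This is an r-superlinear rate.

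We show that a different stopping rule for the subproblem gives q-rates without any convexity. The solver checks the Łojasiewicz inequality along its own path, using an estimate of the unknown constant. When it finds a violation, it stops and passes the evidence to the next iteration, which tests it on the new model. We prove that the evidence is confirmed only finitely often. When it is not confirmed, the residual is already as small as the model error. Under a Łojasiewicz inequality, and with sufficiently accurate evaluations, this yields three results.

- Theorem 2 gives linear, superlinear and higher-order rates when the models are accurate along the trial steps and change slowly.
- Theorem 3 gives the order $p(1-\vartheta)/\vartheta$ for Taylor-like models and $\vartheta\in[1/2,p/(p+1))$. This exceeds the order in [9] throughout that range. In particular, it replaces $4/3$ by $2$.
- Theorem 4 treats the Powell symmetric Broyden (PSB) update for exponent $1/2$, a locally Hölder Hessian and a compact initial error. Convergence is q-superlinear, with no assumption on the generated operators. In finite dimensions the error is at most $(c/n)^{n/2}$. This doubles the exponent in [11], although our constant is not explicit.

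The stopping rule of [2] cannot be kept in this generality, as Example 1 shows. The idea of running an inner method until it refutes a hypothesis appears in the work of Carmon et al. [12], where the hypothesis is convexity.

Section 2 lists the assumptions, and Section 3 states the algorithm. Section 4 gives the new step conditions and a finite procedure that satisfies them. Section 5 contains the convergence analysis.

## 2 Notation and Problem Assumptions

We write $\partial$ for the Fréchet subdifferential, set $\operatorname{dist}(0,\emptyset)=+\infty$, and let $D$ be the convex hull of $\operatorname{dom}\phi$. A point $\bar x$ is *critical* if there are $y_j\to\bar x$ with $F(y_j)\to F(\bar x)$ and $\operatorname{dist}(0,\partial F(y_j))\to0$. For convex $\phi$, this means $0\in\nabla f(\bar x)+\partial\phi(\bar x)$. The letter $c$ denotes positive constants that may depend on the run but not on the iteration index.

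The algorithm has a parameter $\theta\in[1/2,1)$, and we set

$$\nu:=\frac{\theta}{1-\theta},\qquad\text{so that}\qquad \nu+1=\frac1{1-\theta}.$$

The basic case is $\theta=1/2$, $\nu=1$. We denote the iterates by $x_k$ and define

$$F_\infty:=\liminf_{k\to\infty}F(x_k),\qquad a_k:=F(x_k)-F_\infty,\qquad r_k:=\operatorname{dist}(0,\partial F(x_k)).$$

Each result names the assumptions that it uses.

**P1** *The function $\phi:X\to(-\infty,+\infty]$ is proper and lower semicontinuous. For all $v\in X$ and $t>0$, the function $\phi+\|\cdot-v\|^2/(2t)$ attains its minimum over each closed ball centered in $\operatorname{dom}\phi$.*

**P2** *The function $f$ is Fréchet differentiable on an open set $V\supseteq D$, and $\nabla f$ is $L_1$-Lipschitz on $D$.*

**P3** *We have $\inf F>-\infty$.*

**P4** *There are $\kappa,\varrho>0$ such that*
$$(F(y)-F_\infty)^\theta\le\kappa\operatorname{dist}(0,\partial F(y))$$
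*whenever $F_\infty<F(y)<F_\infty+\varrho$ and $\|y-x_k\|<\varrho$ for some $k\ge1/\varrho$.*

**P5** *The Hessian $\nabla^2f$ exists and is locally Hölder continuous on $V$.*

Attainment in P1 is automatic if $\phi$ is convex or $X$ is finite dimensional. Only Theorem 4 uses P5. If P4 holds with one exponent, then it holds with every larger one.

Recall that $F$ has the *Kurdyka–Łojasiewicz (KL) property with exponent $\theta$* at $\bar x$ if the inequality in P4 holds for $y$ near $\bar x$, with $F(\bar x)$ in place of $F_\infty$ throughout. Exponent $1/2$ covers the case in which $\phi$ is convex and $f$ is strongly convex near $\bar x$. Many degenerate and nonconvex examples are given in [13].

**Lemma 1** *Let P1–P3 hold and suppose $F(x_k)\to F_\infty<\infty$. Then P4 holds in each of the following cases.*

1. *We have $(F-\inf F)^\theta\le\kappa\operatorname{dist}(0,\partial F)$ on $\operatorname{dom}\phi$.*
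2. *The sequence $\{x_k\}$ is relatively compact, $\phi$ is either convex or continuous on its domain, and $F$ has the KL property with exponent $\theta$ at each cluster point.*

*Proof* The first case follows from $F_\infty\ge\inf F$. In the second case, let $\bar x$ be a cluster point. Lower semicontinuity gives $\bar x\in\operatorname{dom}\phi$ and $F(\bar x)\le F_\infty$. If equality holds, the KL property is the required inequality near $\bar x$.

Otherwise, $\phi(y)-\phi(\bar x)\ge c$ for every $y\in\operatorname{dom}\phi$ near $\bar x$ with $F(y)>F_\infty$. If $\phi$ is continuous on its domain, no such $y$ exists close to $\bar x$. If $\phi$ is convex, each $v\in\partial\phi(y)$ satisfies $\|v\|\ge c/\|y-\bar x\|$, so the inequality again holds near $\bar x$. A finite cover of the compact set of cluster points completes the proof. □

At iteration $k$, the method computes a trial point $x_k^+=x_k+s_k$ from the subproblem

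$$\min_{x\in X}\ m_k(x):=f_k(x)+\phi(x)\qquad\text{subject to}\qquad\|x-x_k\|\le\Delta_k. \tag{2}$$

We write $g_k:=\nabla f_k(x_k)$. The method also maintains a nondecreasing sequence $\Lambda_k\ge1$ and sometimes stores a point $z_k\in\operatorname{dom}\phi$. Both are described in Sections 3 and 4.

**M1** *The model $f_k$ is continuously differentiable on an open set containing $D$, and $\nabla f_k$ is $M_k$-Lipschitz on $\{y\in D:\|y-x_k\|\le\Delta_k\}$.*

**M2** *We have $\|g_k-\nabla f(x_k)\|\le\xi_k(\|s_k\|/\Lambda_k)^\nu$, where $\xi_k\to0$.*

**M3** *There are $\varepsilon_k\to0$ such that, for large $k$,*
$$\|\nabla f_k(y)-\nabla f(y)\|\le e_k:=\varepsilon_k\|s_k\|^\nu\qquad\forall\,y\in[x_k,x_k^+].$$

**M4** *There are nonnegative $\beta_k\to0$ with the following property. If $k$ is large, step $k$ is accepted and $z_k$ is stored, then $w_k:=z_k-x_{k+1}$ satisfies*
$$(f_{k+1}-f_k)(z_k)-(f_{k+1}-f_k)(x_{k+1})\le(e_k+e_{k+1})\|w_k\|+\beta_k\|w_k\|^{\nu+1}.$$

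**M5** *For every $\epsilon>0$ there is $\delta>0$ such that*
$$\|\nabla f_k(y)-\nabla f(y)\|\le\epsilon(\|y-x_k\|+\|s_k\|)^\nu$$
*whenever $k\ge1/\delta$, $y\in D$ and $\|y-x_k\|+\|s_k\|\le\delta$.*

The main theorem uses M1–M4. To interpret them, take $\theta=1/2$ and

$$f_k(x)=\langle g_k,x-x_k\rangle+\tfrac12\langle B_k(x-x_k),x-x_k\rangle, \tag{3}$$

with $B_k$ bounded and self-adjoint. Suppose that M2 holds, that $x_k,x_k^+\to\bar x$, and that $\nabla^2f$ is continuous at $\bar x$. Then M3 is the Dennis–Moré condition $\|(B_k-\nabla^2f(\bar x))s_k\|=o(\|s_k\|)$. The left side of M4 equals

$$\langle g_{k+1}-\nabla f_k(x_{k+1}),w_k\rangle+\tfrac12\langle(B_{k+1}-B_k)w_k,w_k\rangle.$$

Hence, for the model (3) and $\theta=1/2$,

$$\text{M3 and }\|B_{k+1}-B_k\|\to0\quad\Longrightarrow\quad\text{M4}. \tag{4}$$

Assumption M5 is an alternative to M3–M4. For $\nu=1$, it follows from the assumption of the same name in [2].

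We close the section with a finite version of the standard length estimate for descent sequences [14].

**Lemma 2** *Let $t,\gamma>0$, $\vartheta\in(0,1)$, $b_0\ge\dots\ge b_l\ge0$ and $\ell_1,\dots,\ell_l\ge0$. Suppose that $\ell_n^2\le4t(b_{n-1}-b_n)$ for $1\le n\le l$ and $b_n^\vartheta\le\gamma\ell_n/t$ for $1\le n<l$. Then*
$$\sum_{n=1}^l\ell_n\le4\sqrt{tb_0}+\frac{4\gamma}{1-\vartheta}\,b_0^{1-\vartheta}.$$

*Proof* For $1\le n<l$, put $\pi_n:=\frac{4\gamma}{1-\vartheta}(b_n^{1-\vartheta}-b_{n+1}^{1-\vartheta})$. Concavity gives
$$(1-\vartheta)(b_n-b_{n+1})\le b_n^\vartheta(b_n^{1-\vartheta}-b_{n+1}^{1-\vartheta}).$$
Thus $\ell_{n+1}^2\le\ell_n\pi_n$, and so $2\ell_{n+1}\le\ell_n+\pi_n$. Summation yields $\sum_{n=1}^l\ell_n\le2\ell_1+\sum_n\pi_n$. Finally, $\ell_1\le2\sqrt{tb_0}$. □

## 3 Trust-Region Algorithm

The actual and predicted reductions are

$$\mathrm{ared}_k:=F(x_k)-F(x_k^+),\qquad\mathrm{pred}_k:=m_k(x_k)-m_k(x_k^+).$$

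As in [1], the method sees only an approximation $\mathrm{cred}_k$ of $\mathrm{ared}_k$, and it uses the ratio $\rho_k:=\mathrm{cred}_k/\mathrm{pred}_k$.

**A1** *The step satisfies $\|s_k\|\le\Delta_k$ and $\mathrm{pred}_k>0$.*

**A2** *The computed reduction satisfies $|\mathrm{ared}_k-\mathrm{cred}_k|=o(\mathrm{pred}_k)$.*

Condition A3 of [2] implies A2.

Along with $x_k^+$, the subproblem solver may return a subgradient $u_k^+\in\partial\phi(x_k^+)$. Let $u_k$ be the subgradient that came with $x_k$, and set

$$\sigma_k:=\|g_k+u_k\|,\qquad\sigma_k^+:=\|\nabla f_k(x_k^+)+u_k^+\|.$$

Each quantity is $+\infty$ if its subgradient is unavailable, as is the case for $u_1$.

We keep an estimate $C_k$ of the constant in P4 and set $\Lambda_k:=\kappa_{\rm len}C_k$, where $\kappa_{\rm len}\ge2$ is fixed. A step is called *deep* if

$$\mathrm{pred}_k^\theta\ge C_k\sigma_k. \tag{5}$$

An accepted deep step indicates that the estimate is too small.

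**Algorithm 1** Nonsmooth trust-region method

**Require:** $x_1\in\operatorname{dom}\phi$, $0<\Delta_1\le\Delta_{\max}$, $C_1\ge1$, $0<\eta_1<\eta_2<1$, and $0<\gamma_1\le\gamma_2<1\le\gamma_3$.

For $k=1,2,\dots$:

1. Choose $f_k$ and compute $x_k^+$, $\mathrm{cred}_k$ and $\rho_k$.
2. If $\rho_k\ge\eta_1$, accept the step and set $(x_{k+1},u_{k+1})=(x_k^+,u_k^+)$. Otherwise, set $(x_{k+1},u_{k+1})=(x_k,u_k)$.
3. Choose
$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k<\eta_1,\\ [\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\Delta_k,\min\{\gamma_3\Delta_k,\Delta_{\max}\}]&\text{if }\rho_k\ge\eta_2.\end{cases}$$
4. Set $C_{k+1}=2C_k$ if the step is deep and accepted. Otherwise, set $C_{k+1}=C_k$.

The acceptance test and radius update are those of [1, 2], with a cap on the radius. The quantities $C_k$ and $u_k$ serve only the step computation and the gradient tolerance. We consider runs with infinitely many iterations.

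## 4 Trial Step Computation

The conditions in [2] require an inexact Newton step whenever the trust region contains one. This rule can be slow at degenerate solutions. The following example is in the spirit of [5, Sect. 5].

**Example 1** Let $X=\mathbb R^2$, $\phi=0$, $f(x)=\frac12(x^{(1)})^2$ and $0<q\le1-\eta_2$. Use (3) with exact gradients and

$$B_k=\begin{pmatrix}1&1/k\\1/k&(1+1/q)/k^2\end{pmatrix}.$$

These matrices are positive definite and converge to $\nabla^2f$, and P4 holds with $\theta=1/2$. The Newton step is $s_k=x_k^{(1)}(-(1+q),qk)$, and exact function values give $\rho_k=1-q\ge\eta_2$. If $x_1^{(1)}\ne0$ is small, every Newton step lies in the trust region and is accepted. Nevertheless, $x_{k+1}^{(1)}=-qx_k^{(1)}$, so convergence is only linear.

We therefore use the following conditions, in which $\tau_k\ge0$ is a tolerance.

**S1** *The step satisfies $\|s_k\|\le\Lambda_k\,\mathrm{pred}_k^{1-\theta}$.*

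**S2** *The step is deep, or at least one of the following holds:*

$$\|s_k\|\ge\Delta_k/4; \tag{S2.1}$$

$$\sigma_k^+\le\tau_k(\|s_k\|/\Lambda_k)^\nu; \tag{S2.2}$$

*a point $z_k$, called a witness, is stored for which $d_k:=m_k(x_k^+)-m_k(z_k)>0$ and*

$$d_k^\theta\ge4C_k\sigma_k^+,\qquad\|z_k-x_k^+\|\le\tfrac12\min\{\Delta_k,\Lambda_kd_k^{1-\theta}\}. \tag{S2.3}$$

**S3** *Suppose that step $k-1$ was accepted and stored a witness. If the choice $x_k^+=z_{k-1}$ would give a deep step satisfying A1 and S1, then step $k$ is deep.*

We often use S1 in the equivalent form $(\|s_k\|/\Lambda_k)^\nu\le\mathrm{pred}_k^\theta$.

These conditions can be met by proximal gradient steps confined to a ball, as used in [1, 8]. Fix $\bar t>0$ and set

$$t_k:=\frac{\bar t}{1+2\bar tM_k},\qquad\delta_k:=\min\{\Delta_k,\ 4\Lambda_k(C_k\sigma_k)^{1/\nu}\}.$$

Starting from $y_0=x_k$, let

$$y_j\in\operatorname*{arg\,min}_{\|y-x_k\|\le\delta_k}\Big\{\phi(y)+\langle\nabla f_k(y_{j-1}),y-y_{j-1}\rangle+\frac{\|y-y_{j-1}\|^2}{2t_k}\Big\}. \tag{6}$$

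Define

$$\ell_j:=\|y_j-y_{j-1}\|,\qquad v_j:=-\nabla f_k(y_{j-1})-\frac{y_j-y_{j-1}}{t_k},\qquad\sigma_{k,j}:=\|\nabla f_k(y_j)+v_j\|.$$

If $\|y_j-x_k\|<\delta_k$, then $v_j\in\partial\phi(y_j)$. Comparing $y_j$ with $y_{j-1}$ in (6) and using $M_k\le1/(2t_k)$ gives

$$m_k(y_{j-1})-m_k(y_j)\ge\frac{\ell_j^2}{4t_k},\qquad\sigma_{k,j}\le\frac{3\ell_j}{2t_k}. \tag{7}$$

If $y_1=x_k$, then $-g_k\in\partial\phi(x_k)$ and we take $s_k=0$. In that case M2 forces $x_k$ to be critical, and the method stops. We assume from now on that $y_1\ne x_k$.

**Algorithm 2** Monitored subproblem solver

**Require:** A nondecreasing tolerance function $T_k:(0,\infty)\to(0,\infty)$.

1. If the hypotheses of S3 hold, return whichever of $z_{k-1}$ and $y_1$ has the smaller model value.
2. For $j=1,2,\dots$, compute $y_j$ and apply these tests in order.
   - (a) If $\|y_j-x_k\|\ge\delta_k/4$, return $y_j$.
   - (b) If $(m_k(y_i)-m_k(y_j))^\theta>4C_k\sigma_{k,i}$ for some $1\le i<j$, store $z_k=y_j$ and return $y_i$ with subgradient $v_i$.
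   - (c) If $\sigma_{k,j}\le T_k(\|y_j-x_k\|)\,(\|y_j-x_k\|/\Lambda_k)^\nu$, return $y_j$ with subgradient $v_j$.

Whenever Algorithm 2 is used, we take $\kappa_{\rm len}:=4\Delta_{\max}+12\sqrt{\bar t}+48(\nu+1)$.

**Proposition 1** *Under P1 and M1, Algorithm 2 terminates, and its output satisfies A1 and S1–S3 with $\tau_k=T_k(\|s_k\|)$. Moreover:*

1. *We have $\mathrm{pred}_k\ge m_k(x_k)-m_k(y_1)$.*
2. *We have $\|s_k\|\le\delta_k$, unless line 1 returns $z_{k-1}$, in which case $\|s_k\|\le\delta_{k-1}$. A witness $z_k$ lies within $\delta_k/2$ of both $x_k$ and $x_k^+$.*
3. *If the step is not deep and violates (S2.1), then it comes from test (b) or (c), and*
$$\|s_k\|<\delta_k/4,\qquad\sigma_k^+\le3\sqrt{\mathrm{pred}_k/t_k}.$$

*Proof* By P1 and M1, $m_k$ is bounded below on the ball. If the loop were infinite, (7) would give $\sigma_{k,j}\to0$. Since $m_k(y_j)\le m_k(y_1)<m_k(x_k)$, lower semicontinuity keeps $\|y_j-x_k\|$ away from zero. Test (c) would then succeed, so the loop is finite.

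Let $y_j$ be the last point computed. We claim that

$$\|y_l-y_i\|\le\tfrac12\Lambda_k\big(m_k(y_i)-m_k(y_l)\big)^{1-\theta}\qquad(0\le i<l\le j). \tag{8}$$

Put $d:=m_k(y_i)-m_k(y_l)$. If $d\ge1$, the claim follows from $\|y_l-y_i\|\le2\Delta_{\max}$. Suppose $d<1$, and let $b_n:=m_k(y_n)-m_k(y_{l-1})$. For $i<n<l-1$, the failure of test (b) at index $l-1$ and (7) give $b_n^\theta\le6C_k\ell_n/t_k$. Apply Lemma 2 to $y_i,\dots,y_{l-1}$ and add $\ell_l\le2\sqrt{t_kd}$. This gives

$$\|y_l-y_i\|\le6\sqrt{\bar td}+24(\nu+1)C_kd^{1-\theta}.$$

Since $\sqrt d\le d^{1-\theta}$ and $C_k\ge1$, we obtain (8).

Statements 1 and 2 and condition A1 follow from the construction. Condition S1 follows from (8), or from the hypotheses of S3 when $z_{k-1}$ is returned. Line 1 always returns a deep step, so S3 holds.

After test (a), either $\delta_k=\Delta_k$ and (S2.1) holds, or $(\|s_k\|/\Lambda_k)^\nu\ge C_k\sigma_k$ and the step is deep by S1. Test (b) gives (S2.3), by (8) and statement 2. Test (c) gives (S2.2). This proves S2. Statement 3 now follows from (7). □

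*Remark 1* Let $\phi$ be convex, and let $h_k$ be the norm of the model's proximal gradient at $x_k$ with step size $\bar t$. Comparing $y_1$ with a truncated proximal gradient step gives $\mathrm{pred}_k\ge\frac12h_k\min\{t_kh_k,\delta_k\}$. Since $h_k\le\sigma_k$, we also have $\delta_k\ge\min\{\Delta_k,h_k\}$. Thus Algorithm 2 satisfies the fraction of Cauchy decrease condition of [1, 2] when $\{M_k\}$ is bounded.

*Remark 2* Condition M2 can be enforced by recomputing $g_k$ and the step with a halved tolerance until it holds, much as in [15]. Only the linear term of the model changes in this loop. If the loop does not end, then $s_k\to0$ along it, and lower semicontinuity gives $\mathrm{pred}_k\to0$. Hence $y_1\to x_k$ and $\phi(y_1)\to\phi(x_k)$. Along a subsequence, either $y_1$ is interior and $\sigma_{k,1}\to0$, or $\delta_k\to0$ and $\sigma_k\to0$. The loop therefore ends unless $x_k$ is critical. Any unknown constant in the error estimator is absorbed into $\xi_k$.

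## 5 Local Convergence Analysis

We first show that the estimate $C_k$ settles. This does not require M3–M5.

**Lemma 3** *Let P1–P4, M1–M2, A1–A2 and S1 hold. For all large $k$ at which the step is accepted,*

$$\tfrac12\eta_1\mathrm{pred}_k\le a_k-a_{k+1}. \tag{9}$$

*Moreover, $a_k$ eventually decreases monotonically to zero, the accepted steps tend to zero, and only finitely many accepted steps are deep. In particular, $C_k=C$ and $\Lambda_k=\Lambda$ are constant for large $k$.*

*Proof* Inequality (9) follows from A2 and the acceptance test. Together with P3, it shows that $F(x_k)$ eventually decreases monotonically to $F_\infty$. It also gives $\mathrm{pred}_k\to0$ along accepted steps, and then $s_k\to0$ along them by S1. This part does not use P4.

For an accepted step with $k$ large, (9), P4, M2 and S1 imply

$$\mathrm{pred}_k^\theta\le\frac2{\eta_1}a_k^\theta\le\frac{2\kappa}{\eta_1}\big(\sigma_k+\xi_k\mathrm{pred}_k^\theta\big).$$

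Since $\xi_k\to0$, we obtain $0<\mathrm{pred}_k^\theta\le4\kappa\sigma_k/\eta_1$. If the step is deep, it follows that $C_k\le4\kappa/\eta_1$. Each such step doubles $C_k$, so there are finitely many. □

Accuracy along the step now suffices for acceptance.

**Theorem 1** *Let P1–P4, M1–M3, A1–A2 and S1–S2 hold. Then $\mathrm{ared}_k/\mathrm{pred}_k\to1$ and $s_k\to0$. For large $k$, the step is accepted, is not deep, violates (S2.1), and satisfies (S2.2) or (S2.3). Furthermore, for large $k$ we have $\Delta_{k+1}\ge\Delta_k$ and*

$$(\|s_k\|/\Lambda)^\nu\le(1+o(1))\,a_k^\theta,\qquad a_k^\theta\le\kappa r_k. \tag{10}$$

*Proof* Integrating M3 along the step and using S1 gives

$$|\mathrm{ared}_k-\mathrm{pred}_k|\le\varepsilon_k\|s_k\|^{\nu+1}\le\varepsilon_k\Lambda^{\nu+1}\mathrm{pred}_k.$$

By A2, $\rho_k\to1$. Hence all late steps are accepted and the radius is eventually nondecreasing. Lemma 3 shows that late steps are not deep and tend to zero. They therefore violate (S2.1), and S2 leaves only (S2.2) and (S2.3). Finally, (10) follows from S1, $\mathrm{ared}_k\le a_k$ and P4. □

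The next lemma is the central estimate. It shows that a witness eventually arises only when the model residual is as small as the model error.

**Lemma 4** *In addition to the assumptions of Theorem 1, let M4 and S3 hold. If $k$ is large and (S2.3) holds, then*
$$\sigma_k^+\le\tfrac12\kappa_{\rm len}(e_k+e_{k+1}).$$

*Proof* Put $e:=e_k+e_{k+1}$. Since $4C\sigma_k^+\le d_k^\theta$, it suffices to prove $d_k^\theta\le2\Lambda e$. Suppose instead that $e<d_k^\theta/(2\Lambda)$. Let

$$d':=m_{k+1}(x_{k+1})-m_{k+1}(z_k).$$

By M4 and $\|w_k\|\le\frac12\Lambda d_k^{1-\theta}$, for large $k$ we have

$$d'\ge d_k-e\|w_k\|-\beta_k\|w_k\|^{\nu+1}\ge\Big(\frac34-\beta_k\Lambda^{\nu+1}\Big)d_k\ge\frac{d_k}2.$$

Consequently, $\|w_k\|\le\Lambda(d')^{1-\theta}$. We also have $\|w_k\|\le\Delta_k\le\Delta_{k+1}$. Thus $z_k$ would satisfy A1 and S1 as a trial point at iteration $k+1$.

Applying M3 at $x_{k+1}$ to both models gives $\|g_{k+1}-\nabla f_k(x_{k+1})\|\le e$. Since $u_{k+1}=u_k^+$ and $\Lambda\ge2C$,

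$$C\sigma_{k+1}\le C\sigma_k^++Ce\le\tfrac14d_k^\theta+\tfrac14d_k^\theta\le(d')^\theta.$$

The step to $z_k$ would therefore be deep. By S3, step $k+1$ is deep, which contradicts Theorem 1. □

We can now prove the main result. Convergence with *q-order* $\omega>1$ means $\|x_{k+1}-\bar x\|=O(\|x_k-\bar x\|^\omega)$.

**Theorem 2** *Let P1–P4, M1–M4, A1–A2 and S1–S3 hold, and suppose $\bar\tau:=\limsup_k\tau_k<1/\kappa$. Then $x_k$ converges strongly to some $\bar x\in\operatorname{dom}\phi$, and for large $k$,*

$$r_{k+1}\le(1+o(1))(\tau_k+c\,\varepsilon_k)(\|s_k\|/\Lambda)^\nu. \tag{11}$$

1. *The sequences $r_k$ and $a_k$ converge q-linearly to zero. If $\kappa\bar\tau<3^{-\nu}$, then $x_k$ converges q-linearly.*
2. *If $\tau_k\to0$, then $r_k$, $a_k$ and $x_k$ converge q-superlinearly. Moreover, $\|x_k-\bar x\|/\|s_k\|\to1$, and for large $k$,*
$$\|x_{k+1}-\bar x\|\le c(\tau_k+\varepsilon_k)^{1/\nu}\|x_k-\bar x\|. \tag{12}$$
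3. *If $\tau_k+\varepsilon_k=O(\|s_k\|^{p-\nu})$ for some $p>\nu$, then $x_k$ converges with q-order $p/\nu$.*

*The limit is critical if $\phi$ is convex or continuous on its domain. In cases 2 and 3, it is critical for every $\phi$ satisfying P1, provided that Algorithm 2 is used and $\{M_k\}$ is bounded.*

*Proof* By M3, $r_{k+1}\le\sigma_k^++e_k$ for large $k$. Theorem 1 and Lemma 4 then give

$$r_{k+1}\le\tau_k(\|s_k\|/\Lambda)^\nu+\kappa_{\rm len}(e_k+e_{k+1})<\infty.$$

By (10), $e_{k+1}=o(r_{k+1})$. Absorbing this term into the left side proves (11).

Combining (10) and (11), each of the ratios

$$\frac{r_{k+1}}{r_k},\qquad\Big(\frac{a_{k+1}}{a_k}\Big)^\theta,\qquad\Big(\frac{\|s_{k+1}\|}{\|s_k\|}\Big)^\nu$$

is at most $(1+o(1))\kappa(\tau_k+c\varepsilon_k)$. This proves the claims about $r_k$ and $a_k$. It also shows that $\sum_k\|s_k\|<\infty$. Hence $x_k$ converges to some $\bar x$, which lies in $\operatorname{dom}\phi$ by lower semicontinuity.

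Fix $q$ with $(\kappa\bar\tau)^{1/\nu}<q<1$. For large $k$, summing the remaining steps gives

$$\|x_{k+1}-\bar x\|\le\frac q{1-q}\|s_k\|,\qquad\frac{1-2q}{1-q}\|s_k\|\le\|x_k-\bar x\|\le\frac{\|s_k\|}{1-q}.$$

If $q<1/3$, the error ratio is at most $q/(1-2q)<1$, which completes case 1. If $\tau_k\to0$, then $q$ can be arbitrarily small, so $\|x_k-\bar x\|/\|s_k\|\to1$. The bound on the step ratio then gives (12), and case 3 follows.

Since $r_k\to0$, criticality follows once $\limsup_k\phi(x_k)\le\phi(\bar x)$. This is clear if $\phi$ is continuous on its domain. For convex $\phi$, it follows from the subgradient inequality, because $\operatorname{dist}(0,\partial\phi(x_k))$ is eventually bounded.

In the remaining case, Proposition 1 shows that for large $k$ we have $x_{k+1}=y_i$ for some $i\ge1$, and $\|\bar x-x_k\|\le2\|s_k\|<\delta_k$. We may thus compare $y_i$ with $\bar x$ in (6). By (7), both $y_i$ and $y_{i-1}$ tend to $\bar x$ as $k\to\infty$. Since $1/t_k$ and $\nabla f_k(y_{i-1})$ are bounded, the comparison gives $\phi(x_{k+1})\le\phi(\bar x)+o(1)$. □

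We next verify M3 and M4 for two classes of models. The first class consists of models satisfying M5. It includes those for which, with some $p>\nu$,

$$\|\nabla f_k(y)-\nabla f(y)\|\le L(\|y-x_k\|+\|s_k\|)^p\qquad\forall\,y\in D,\ \|y-x_k\|\le\Delta_{\max}. \tag{13}$$

The Taylor polynomial of degree $p$ satisfies (13) when the $p$th derivative of $f$ is Lipschitz. This remains true if its gradient is perturbed by $O(\|s_k\|^p)$. For such models, the method adapts to a Łojasiewicz exponent smaller than the parameter $\theta$.

**Theorem 3** *Let P1–P4, M1–M2, M5 and A2 hold. Suppose that Algorithm 2 is used and $\{M_k\}$ is bounded.*

1. *If $T_k\equiv\tau_k\to0$, then $x_k$ converges q-superlinearly to a critical point.*
2. *Suppose that (13) holds with $p>\nu$, that $T_k(s)=\tau s^{p-\nu}$ for a fixed $\tau>0$, and that P4 holds with an exponent $\vartheta\in[1/2,\theta]$. Then $x_k$ converges to a critical point with q-order $p(1-\vartheta)/\vartheta$.*

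*In particular, the rate in case 2 is q-quadratic when $p=2$ and $\vartheta=1/2$, for any choice of $\theta\in[1/2,2/3)$.*

*Proof* We first show that $\delta_k\to0$. By M5, S1, A2 and Lemma 3, there is $\bar\Delta>0$ such that $\rho_k\ge\eta_2$ whenever $k$ is large and $\|s_k\|\le\bar\Delta$. Hence $\inf_k\Delta_k>0$, and infinitely many steps are accepted.

By Lemma 3, late accepted steps are not deep and violate (S2.1). Along these steps, Proposition 1 gives $\sigma_k^+\to0$, and M5 gives $\|\nabla f(x_k^+)+u_k^+\|\to0$. The pair $(x_k,u_k)$ changes only at accepted steps, and $\|g_k-\nabla f(x_k)\|\to0$ by M2. Thus $\sigma_k$, $\delta_k$ and $s_k$ tend to zero along the whole sequence.

Now set

$$\hat\varepsilon_k:=\sup\Big\{\frac{\|\nabla f_k(y)-\nabla f(y)\|}{(\|y-x_k\|+\|s_k\|)^\nu}:y\in D,\ \|y-x_k\|\le\delta_k+\delta_{k-1}\Big\}.$$

By M5, $\hat\varepsilon_k\to0$, so M3 holds with $\varepsilon_k=3^\nu\hat\varepsilon_k$. For M4, integrate $\nabla f_{k+1}-\nabla f_k$ over $[x_{k+1},z_k]$ and use $(2a+b)^\nu\le3^\nu(a^\nu+b^\nu)$. This gives M4 with $\beta_k=\varepsilon_k+\varepsilon_{k+1}$. Theorem 2 now proves case 1.

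Under (13), the same computation gives M3 and M4 with

$$\varepsilon_k=3^pL\|s_k\|^{p-\nu},\qquad\beta_k=2\cdot3^pL\delta_k^{p-\nu}.$$

Theorem 2 therefore applies in case 2, and (11) yields

$$r_{k+1}\le c\|s_k\|^p. \tag{14}$$

It remains to prove that, for large $k$,

$$\|s_k\|\le c\,\mathrm{pred}_k^{1-\vartheta}. \tag{15}$$

Indeed, (15), (9), P4 and (14) then give $\|s_{k+1}\|^{\vartheta/(1-\vartheta)}\le c\,a_{k+1}^\vartheta\le c\|s_k\|^p$. The stated order follows because $\|x_k-\bar x\|/\|s_k\|\to1$.

To prove (15), write $x_{k+1}=y_i$ and set

$$R:=\max_{n\le i}\|y_n-x_k\|,\qquad E:=L(2R)^p,\qquad b_n:=m_k(y_n)-m_k(y_i).$$

Then $R\le\delta_k\to0$, and the model gradient error is at most $E$ at points of $D$ within distance $R$ of $x_k$. Let $l\le i$ be the first index with $b_l\le4ER$. For $1\le n<l$,

$$\tfrac12b_n\le b_n-2ER\le F(y_n)-F(x_{k+1})\le F(y_n)-F_\infty\le a_k+ER.$$

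Hence P4 with exponent $\vartheta$ gives $b_n^\vartheta\le c(\sigma_{k,n}+E)$. Since $\vartheta<p/(p+1)$, we have $E=o((ER)^\vartheta)$. As $b_n>4ER$, the term $E$ can be absorbed, and (7) gives $b_n^\vartheta\le c\ell_n/t_k$.

Lemma 2 now gives $\|y_n-x_k\|\le c\,\mathrm{pred}_k^{1-\vartheta}$ for $n\le l$. For $l<n\le i$, inequality (8) gives

$$\|y_n-y_l\|\le\Lambda(4ER)^{1-\theta}=O\big(R^{(p+1)/(\nu+1)}\big)=o(R).$$

Thus $R\le c\,\mathrm{pred}_k^{1-\vartheta}+o(R)$. Since $\|s_k\|\le R$, this proves (15). □

*Remark 3* Exact subproblem solutions would not give a higher order in general. Let $\mu=\vartheta/(1-\vartheta)$ and let $p>\mu$ be an integer. Near $0\in\mathbb R$, take $\phi(x)=|x|^{\mu+1}/(\mu+1)$ and $f(x)=x^{p+1}/(p+1)$, so that $F$ has exponent $\vartheta$. The Taylor model of degree $p$ has derivative $y^p-(y-x_k)^p$. Any critical point $y=o(|x_k|)$ of $m_k$ therefore satisfies $|y|\sim|x_k|^{p/\mu}$.

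Our last result uses no second derivatives in the algorithm. After every iteration, accepted or not, compute $q_k$ with

$$\|q_k-(\nabla f(x_k^+)-\nabla f(x_k))\|\le2\xi_k\|s_k\|.$$

Set $\hat s_k:=s_k/\|s_k\|$ and $p_k:=q_k/\|s_k\|-B_k\hat s_k$, and apply the PSB update [16]

$$B_{k+1}=B_k+p_k\otimes\hat s_k+\hat s_k\otimes p_k-\langle p_k,\hat s_k\rangle\,\hat s_k\otimes\hat s_k, \tag{16}$$

where $(a\otimes b)x=\langle b,x\rangle a$. With exact gradients, this costs one gradient evaluation per iteration.

**Theorem 4** *Let $\theta=1/2$, and let P1–P5, M2 and A2 hold. Use the models (3) and (16) with $M_k=\|B_k\|$, and use Algorithm 2 with $T_k\equiv\tau_k$, where $\sum_k(\xi_k^2+\tau_k^2)<\infty$. Suppose that $B_1$ is self-adjoint and $B_1-\nabla^2f(x)$ is compact for each $x\in\operatorname{dom}\phi$. Then $\{B_k\}$ is bounded, M3 and M4 hold, and $x_k$ converges q-superlinearly to a critical point $\bar x$. If $\lambda_1\ge\lambda_2\ge\dots$ are the singular values of $B_1-\nabla^2f(\bar x)$, then*

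$$\|x_{n+1}-\bar x\|\le\Big(\frac cn\Big(1+\sum_{j=1}^n\lambda_j^2\Big)\Big)^{n/2}\qquad\forall\,n\ge1. \tag{17}$$

*Proof* Steps 1 and 5 adapt the bounded deterioration technique [17] and its extension to compact errors [18]. Steps 2–4 supply the summability that this technique needs.

*Step 1: growth of $B_k$.* For a bounded self-adjoint operator $A$, put

$$E_k:=B_k-A,\qquad\omega_k:=q_k/\|s_k\|-A\hat s_k,\qquad P_k:=I-\hat s_k\otimes\hat s_k.$$

The operator $E_{k+1}$ is self-adjoint and satisfies $E_{k+1}\hat s_k=\omega_k$ and $P_kE_{k+1}P_k=P_kE_kP_k$. Therefore

$$E_{k+1}=P_kE_kP_k+N_k, \tag{18}$$

where $N_k:=P_k\omega_k\otimes\hat s_k+\hat s_k\otimes P_k\omega_k+\langle\omega_k,\hat s_k\rangle\hat s_k\otimes\hat s_k$. For a unit vector $x=\alpha\hat s_k+v$ with $v\perp\hat s_k$,

$$|\langle E_{k+1}x,x\rangle|\le\|E_k\|\|v\|^2+2|\alpha|\|v\|\|P_k\omega_k\|+\alpha^2|\langle\omega_k,\hat s_k\rangle|.$$

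The Cauchy–Schwarz inequality and $\|v\|^4+2\alpha^2\|v\|^2+\alpha^4=1$ give

$$\|E_{k+1}\|^2\le\|E_k\|^2+2\|\omega_k\|^2. \tag{19}$$

For $A=0$, we have $\|\omega_k\|\le L_1+2\xi_k$. Hence $\|B_k\|=O(\sqrt k)$ and $t_k\ge c/\sqrt k$.

*Step 2: model decrease.* We claim that, for large $k$,

$$\mathrm{pred}_k\ge c\sqrt{a_k}\min\{t_k\sqrt{a_k},\Delta_k\}. \tag{20}$$

Since $t_k\le\bar t$, we may assume $\mathrm{pred}_k<a_k$. Write $b:=\sqrt{a_k}$. By M2 and S1, $\|g_k-\nabla f(x_k)\|\le\xi_kb$. Then P4 gives $\sigma_k\ge b/(2\kappa)$, so $\delta_k\ge\min\{\Delta_k,2b/\kappa\}$.

Let $c_1:=1/(4\kappa)$ and $\delta:=\min\{\Delta_k,c_0t_kb\}$. We fix $c_0\in(0,c_1/2]$ so small that, for large $k$,

$$\delta\le\delta_k,\qquad L_1\delta+\xi_kb\le c_1b,\qquad c_1b\delta\le a_k/4.$$

Define $\psi(y):=\phi(x_k)-\phi(y)-\langle g_k,y-x_k\rangle$. By P1, some $y^*$ maximizes $\psi(y)-c_1b\|y-x_k\|^2/(2\delta)$ over $\|y-x_k\|\le\delta$, and the maximum is nonnegative. If $y^*$ lies on the boundary, then $\psi(y^*)\ge c_1b\delta/2$.

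If $y^*$ is interior, its optimality gives $\operatorname{dist}(0,\partial F(y^*))\le2c_1b$. Moreover,

$$|F(x_k)-F(y^*)-\psi(y^*)|\le c_1b\delta\le a_k/4.$$

In particular, $F(y^*)-F_\infty\le2a_k$. So P4 applies for large $k$ and yields $F(y^*)-F_\infty\le(2\kappa c_1b)^2=a_k/4$. Hence $\psi(y^*)\ge a_k/2\ge c_1b\delta/2$ in this case too.

Proposition 1 and (6) now give

$$\mathrm{pred}_k\ge\psi(y_1)-\frac{\ell_1^2}{2t_k}\ge\psi(y^*)-\frac{\delta^2}{2t_k}\ge\frac{c_1b\delta}4,$$

which proves (20).

*Step 3: decay of $a_k$.* Call a sequence *rapid* if it is $O(k^{-N})$ for every $N$. We have

$$|\mathrm{ared}_k-\mathrm{pred}_k|\le(\xi_k+L_1+M_k)\|s_k\|^2\le c\Delta_k^2/t_k.$$

By (20) and A2, there are $c_2>0$ and $K$ such that $\rho_k\ge\eta_2$ whenever $k\ge K$ and $\Delta_k\le c_2t_k\sqrt{a_k}$. Enlarge $K$ so that (9) and (20) hold from $K$ onward. Then

$$\Delta_{k+1}\ge\min\{\Delta_k,\gamma_1c_2t_k\sqrt{a_k}\}.$$

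Since $t_k\ge c/\sqrt k$ and $a_k/k$ is nonincreasing, induction gives $\Delta_k\ge c\sqrt{a_k/k}$ for $k\ge K$. By (9) and (20), accepted steps therefore satisfy $a_{k+1}\le(1-c/\sqrt k)a_k$.

Let $n_k$ count the accepted steps with index in $[K,k)$. Then

$$a_k\le a_Ke^{-cn_k/\sqrt k},\qquad c\sqrt{a_k/k}\le\Delta_k\le\Delta_K\gamma_3^{n_k}\gamma_2^{k-K-n_k}.$$

Fix $\chi\in(0,1)$ with $\gamma:=\gamma_3^\chi\gamma_2^{1-\chi}<1$. If $n_k\ge\chi(k-K)$, use the first bound. Otherwise $\Delta_k\le\Delta_K\gamma^{k-K}$, and we use the second. It follows that $a_k$ is rapid.

Accepted steps satisfy $\|s_k\|\le c\sqrt{a_k}$ by S1 and (9). Thus $x_k$ converges to some $\bar x\in\operatorname{dom}\phi$, and $\|x_k-\bar x\|$ is rapid.

*Step 4: decay of all trial steps.* If $n_k<\chi(k-K)$, then $\delta_k\le\Delta_K\gamma^{k-K}$. Otherwise, the last accepted index $j<k$ satisfies $j\ge\chi k-1$, and step $j$ is not deep when $k$ is large. If it satisfies (S2.1), then $\delta_k\le\gamma_3\Delta_j\le4\gamma_3\|s_j\|$. If it does not, Proposition 1 and M2 give

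$$\delta_k\le c\sigma_k\le c\big(\sigma_j^++(\xi_j+L_1+M_j)\|s_j\|+\xi_k\|s_k\|\big)\le c\sqrt{ja_j}+c\xi_k\|s_k\|.$$

In every case, $\delta_k$ is at most a rapid sequence plus $c\xi_k\|s_k\|$. When $\|s_k\|\le\delta_k$, the last term can be absorbed. Otherwise step $k-1$ was accepted and $\|s_k\|\le\delta_{k-1}$, and we use the bound on accepted steps from Step 3. Hence $\|s_k\|$ is rapid.

*Step 5: the Dennis–Moré condition.* Take $A=\nabla^2f(\bar x)$ in Step 1, and let

$$\iota_k:=\sup_{y\in[x_k,x_k^+]}\|\nabla^2f(y)-A\|.$$

By P5 and Steps 3–4, $\iota_k$ is rapid. Since $\|\omega_k\|\le2\xi_k+\iota_k$, we have $W:=2\sum_k\|\omega_k\|^2<\infty$. By (19), $\{B_k\}$ is bounded.

Fix $m$ and split $E_1=E_1'+E_1''$, where $E_1'$ retains the $m$ eigenvalues of largest modulus. Define

$$E_{k+1}'=P_kE_k'P_k+N_k,\qquad E_{k+1}''=P_kE_k''P_k.$$

By (18), $E_k=E_k'+E_k''$ and $\|E_k''\|\le\lambda_{m+1}$. The two summands of $E_{k+1}'$ are orthogonal in the Hilbert–Schmidt inner product, so

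$$\|E_{k+1}'\|_{\rm HS}^2\le\|E_k'\|_{\rm HS}^2-\|E_k'\hat s_k\|^2+2\|\omega_k\|^2.$$

Summation gives

$$\sum_k\|E_k'\hat s_k\|^2\le W+\sum_{j\le m}\lambda_j^2. \tag{21}$$

Hence $\limsup_k\|E_k\hat s_k\|\le\lambda_{m+1}$ for every $m$, and so $E_k\hat s_k\to0$. Thus M3 holds with $\varepsilon_k=\xi_k+\iota_k+\|E_k\hat s_k\|$. Also,

$$\|B_{k+1}-B_k\|\le3\|p_k\|=3\|\omega_k-E_k\hat s_k\|\to0,$$

so M4 holds by (4). Theorem 2 now gives q-superlinear convergence and the criticality of $\bar x$.

Finally, take $m=n$ in (21) and use $n\lambda_{n+1}^2\le\sum_{j\le n}\lambda_j^2$. This gives

$$\sum_{k\le n}(\tau_k+\varepsilon_k)^2\le c\Big(1+\sum_{j\le n}\lambda_j^2\Big).$$

Multiply the inequalities (12) and apply the arithmetic–geometric mean inequality to the squared factors. Enlarging $c$ to cover the finitely many initial iterations yields (17). □

The compactness hypothesis is automatic in finite dimensions. It also holds with $B_1=\alpha I$ when each Hessian is a compact perturbation of $\alpha I$. If the initial error is Hilbert–Schmidt, (17) reduces to $\|x_{n+1}-\bar x\|\le(c/n)^{n/2}$.

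## References

[1] Baraldi, R.J., Kouri, D.P.: A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations. Math. Program. **201**, 559–598 (2023)

[2] Baraldi, R.J., Kouri, D.P.: Local convergence analysis of an inexact trust-region method for nonsmooth optimization. Optim. Lett. **18**, 663–680 (2024)

[3] Yue, M.-C., Zhou, Z., So, A.M.-C.: A family of inexact SQA methods for non-smooth convex minimization with provable convergence guarantees based on the Luo–Tseng error bound property. Math. Program. **174**, 327–358 (2019)

[4] Mordukhovich, B.S., Yuan, X., Zeng, S., Zhang, J.: A globally convergent proximal Newton-type method in nonsmooth convex optimization. Math. Program. **198**, 899–936 (2023)

[5] Lee, C.-p., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026)

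[6] Liu, R., Pan, S., Qian, Y.: An inexact $q$-order regularized proximal Newton method for nonconvex composite optimization. arXiv:2311.06871 (2023)

[7] Rebjock, Q., Boumal, N.: Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices. arXiv:2311.07404 (2023)

[8] Aravkin, A.Y., Baraldi, R., Orban, D.: A proximal quasi-Newton trust-region method for nonsmooth regularized optimization. SIAM J. Optim. **32**, 900–929 (2022)

[9] Qian, Y., Pan, S.: A superlinear convergence framework for Kurdyka–Łojasiewicz optimization. arXiv:2210.12449 (2022)

[10] Dennis, J.E., Moré, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comp. **28**, 549–560 (1974)

[11] Wang, S., Fadili, J., Ochs, P.: Convergence rates of regularized quasi-Newton methods without strong convexity. arXiv:2506.00521 (2025)

[12] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. In: Proc. 34th International Conference on Machine Learning, pp. 654–663 (2017)

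[13] Li, G., Pong, T.K.: Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. **18**, 1199–1232 (2018)

[14] Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. Math. Program. **137**, 91–129 (2013)

[15] Bellavia, S., Gurioli, G., Morini, B., Toint, Ph.L.: Adaptive regularization algorithms with inexact evaluations for nonconvex optimization. SIAM J. Optim. **29**, 2881–2915 (2019)

[16] Powell, M.J.D.: A new algorithm for unconstrained optimization. In: Nonlinear Programming, pp. 31–65. Academic Press, New York (1970)

[17] Broyden, C.G., Dennis, J.E., Moré, J.J.: On the local and superlinear convergence of quasi-Newton methods. J. Inst. Math. Appl. **12**, 223–245 (1973)

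[18] Griewank, A.: The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. SIAM J. Numer. Anal. **24**, 684–705 (1987)
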